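# A Short Convergence Proof for Tilted Schrödinger Bridge Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Tilted Schrödinger Bridge Matching (TSBM) moves a pretrained bridge from its target $p_1$ to the target $p_1^r\propto p_1e^r$ by alternating two regressions. Kholkin, Burnaev and Korotin (2026) proved that its exact iterates converge in relative entropy, using uniform growth estimates for Sinkhorn potentials. We replace their convergence analysis with one elementary inequality and a telescoping sum. The argument needs no growth estimate, no compactness and no earlier result on Sinkhorn's algorithm. It does not use the sub-Gaussian and score-growth hypotheses of the original theorem. When these hypotheses hold, the same sum gives the rate $o(1/k)$.

## 1 Introduction

A Schrödinger bridge is the path law closest in relative entropy to a reference diffusion among all laws with two given endpoint marginals. Kholkin et al. (2026) proposed TSBM to adapt such a bridge to a reward $r$ without changing its source. Their main theorem states that the exact iterates converge to the bridge with the tilted target.

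The iterates are those of Sinkhorn's algorithm, so their marginals converge by a standard entropy identity. The difficulty is to pass from the marginals to the joint law, since the potentials are unbounded. The original proof bounds all log-potentials by one quadratic function, using the estimates of Ghosal and Nutz (2025), and then applies a weighted Pinsker inequality.

We avoid this passage altogether. Our contributions are the following.

1. **Proof.** Under the target bridge, a stage of TSBM is a pair of conditional expectations (§3). Jensen's inequality then shows that truncated means of the log-potentials decrease, and that their decrements bound the relative entropy of the joint law (§4).
2. **Consequences.** Two hypotheses of the original theorem are not needed. If they are kept, the relative entropies are summable over the stages (§4).

**Notation.** Path laws are defined on $C([0,1],\mathbb R^d)$. The reference $R$ is the law of
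$$\mathrm dX_t=f_t(X_t)\,\mathrm dt+\sigma_t\,\mathrm dW_t,\qquad X_0\sim p_0,$$
where $f$ is globally Lipschitz in space and $\sigma$ is continuous and positive. We write $q(x,y)$ for its transition density from time $0$ to time $1$, and $p^R_{0,1}(x,y)=p_0(x)q(x,y)$. The bridge $\operatorname{SB}_R(p_0,\nu)$ minimizes $\mathrm{KL}(\cdot\Vert R)$ over path laws with endpoint marginals $p_0$ and $\nu$. Finally, $s^+=\max(s,0)$ and $s^-=(-s)^+$.

## 2 Background

**Schrödinger potentials.** A positive function $\varphi_1$ determines three further functions:
$$\varphi_0(x)=\int q(x,y)\varphi_1(y)\,\mathrm dy,\qquad \widehat\varphi_0=\frac{p_0}{\varphi_0},\qquad \widehat\varphi_1(y)=\int q(x,y)\widehat\varphi_0(x)\,\mathrm dx. \tag{1}$$
Any superscript on $\varphi_1$ carries over to them. If $\varphi_0$ is finite $p_0$-a.e., let $R[\varphi_1]$ be the path law with density $\varphi_1(X_1)/\varphi_0(X_0)$ with respect to $R$. Its endpoints have joint density
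$$\widehat\varphi_0(x)\,q(x,y)\,\varphi_1(y), \tag{2}$$
with marginals $p_0$ and $\varphi_1\widehat\varphi_1$.

**Schrödinger bridges.** We use the standard structure theorem.

**Fact 1** (Nutz, 2022, Theorem 2.1 and Lemma 2.21; Léonard, 2014, Proposition 2.3). *Suppose that $p_0\otimes\nu$ is equivalent to $p^R_{0,1}$ and that $\mathrm{KL}(p_0\otimes\nu\Vert p^R_{0,1})<\infty$. Then $\operatorname{SB}_R(p_0,\nu)$ exists and is unique. It equals $R[\varphi_1]$ for some $\varphi_1$ with $\log\varphi_0\in L^1(p_0)$ and $\log\varphi_1\in L^1(\nu)$.*

**Controller Matching.** Let $P$ be a diffusion started from $p_0$, with drift $b_t$ and volatility $\sigma_t$. Let $P^u$ be the diffusion obtained by changing the drift to $b_t+\sigma_tu_t$. Given a terminal value $\tilde a_1$, exact Adjoint Matching returns a control satisfying
$$u_t(x)=-\sigma_t\,\mathbb E_{P^u}[\tilde a_t\mid X_t=x],\qquad -\frac{\mathrm d\tilde a_t}{\mathrm dt}=\nabla b_t(X_t)^\top\tilde a_t. \tag{3}$$

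**Fact 2** (Domingo-Enrich et al., 2025, §4.2 and §5). *Consider a well-posed control problem $\min_u\mathbb E_{P^u}[\frac12\int_0^1\|u_t\|^2\mathrm dt+g(X_1)]$, with $g\in C^1$ and $\mathbb E_P[e^{-g(X_1)}\mid X_0]<\infty$. The solution of (3) with $\tilde a_1=\nabla g(X_1)$ is its optimal control, and*
$$\frac{\mathrm dP^u}{\mathrm dP}=\frac{e^{-g(X_1)}}{\mathbb E_P[e^{-g(X_1)}\mid X_0]}.$$

The original proof also takes both facts from the literature. Neither concerns the behavior of an iteration.

## 3 TSBM Relative to the Tilted Bridge

We recall the problem and the updates in §3.1, and rewrite the updates as conditional expectations in §3.2.

### 3.1 The tilted problem and the updates

**Assumption 1 (Reference and reward).** The measures $p_0\otimes p_1$ and $p^R_{0,1}$ are equivalent, $\mathrm{KL}(p_0\otimes p_1\Vert p^R_{0,1})<\infty$, and $r:\mathbb R^d\to\mathbb R$ is bounded above.

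Put $Z=\int p_1e^r$, $w=e^r/Z$ and $p_1^r=wp_1$. Then $0<w\le M$ for some $M\ge1$. If $\rho$ is the density of $p_0\otimes p_1$ with respect to $p^R_{0,1}$, then
$$w\rho\log^+(w\rho)\le M\rho\,(\log M+\log^+\rho).$$
Hence Fact 1 applies to $p_1^r$ as well as to $p_1$. The **pretrained bridge** and the **tilted bridge** are
$$P=\operatorname{SB}_R(p_0,p_1)=R[\varphi_1^{\rm old}],\qquad P^r=\operatorname{SB}_R(p_0,p_1^r)=R[\varphi_1^r].$$

Let $b$ be the drift of $P$, and let $h_{\rm old}=\nabla\log\widehat\varphi_1^{\rm old}$. TSBM starts from $u^{(0)}=0$ and $h^{(0)}=h_{\rm old}$, and repeats two steps.

- **Controller Update.** The control $u^{(k+1)}$ solves (3) with $\tilde a_1=(h^{(k)}-h_{\rm old}-\nabla r)(X_1)$.
- **Corrector Update.** The function $h^{(k+1)}$ minimizes $\mathbb E_{P^{u^{(k+1)}}}\|h(X_1)-\nabla_y\log q(X_0,X_1)\|^2$ over $h$.

The associated stage potentials are given by (1) and Sinkhorn's recursion
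$$\varphi_1^{(0)}=\varphi_1^{\rm old},\qquad \varphi_1^{(k+1)}=p_1^r/\widehat\varphi_1^{(k)}. \tag{4}$$

**Assumption 2 (Population matching).**

1. The reward $r$ is $C^1$, and $q$ is positive and $C^1$.
2. For every $k$ and every compact $K$, the function $x\mapsto\sup_{y\in K}\|\nabla_yq(x,y)\|\,\widehat\varphi_0^{(k)}(x)$ is integrable. The regression targets of both updates are square integrable.
3. The control problems are well posed in the sense of Kholkin et al. (2026, Assumption 2, items 3 and 4). That is, the SDEs and the adjoint equation are well posed, $b$ is $C^1$ in space, and the potentials have classical derivatives. The stagewise optimal controls and the control $u^*$ realizing $\operatorname{SB}_P(p_0,p_1^r)$ are admissible. The changes of drift satisfy the Novikov and finite-energy conditions.

Item 3 is the setting for Fact 2 and Girsanov's theorem, and has no other role here. The original theorem assumes all of the above and also that, for some $\lambda>0$ and $C<\infty$,
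$$\int e^{\lambda\|x\|^2}(p_0+p_1)(x)\,\mathrm dx<\infty,\qquad \|\nabla_{x,y}\log q(x,y)\|\le C(1+\|x\|+\|y\|). \tag{5}$$
We use (5) only for the rate in Proposition 3.

### 3.2 The updates as conditional expectations

From now on, $\mathbb E$ denotes expectation under $P^r$. We measure the errors in the two potentials by
$$A_k=\log\frac{\varphi_0^{(k)}(X_0)}{\varphi_0^r(X_0)},\qquad B_k=\log\frac{\varphi_1^{(k)}(X_1)}{\varphi_1^r(X_1)}.$$

**Proposition 1 (Relative form of the updates).** *Under Assumptions 1 and 2, all $A_k$ and $B_k$ are almost surely finite, and $A_0,B_0\in L^1(P^r)$. For every $k\ge0$ we have $\mathrm dP^{u^{(k)}}/\mathrm dP^r=e^{B_k-A_k}$ and*
$$e^{A_k}=\mathbb E[e^{B_k}\mid X_0],\qquad e^{-B_{k+1}}=\mathbb E[e^{-A_k}\mid X_1]. \tag{6}$$

This is the identification with Sinkhorn's algorithm due to Liu et al. (2025) and, for TSBM, to Kholkin et al. (2026). Appendix A.1 verifies it directly, without time reversal.

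## 4 Convergence of TSBM

By Proposition 1, we must show that $\mathbb E[A_k-B_k]\to0$. We compare the two errors one level $c\in\mathbb R$ at a time, using
$$\theta_c(s)=(1-e^{c-s})^+,$$
a softened indicator of $\{s>c\}$. This function is chosen because $\theta_c(s)$ is convex in $e^{-s}$ while $e^s\theta_c(s)$ is convex in $e^s$. Jensen's inequality therefore applies to both identities in (6).

**Proposition 2 (One-step inequality).** *Let $\mathcal F$ and $\mathcal G$ be sub-$\sigma$-fields of a probability space. Let $A,B,A'$ be real random variables such that $A$ is $\mathcal F$-measurable, $\mathbb EA^+<\infty$, and*
$$e^{-B}=\mathbb E[e^{-A}\mid\mathcal G],\qquad e^{A'}=\mathbb E[e^B\mid\mathcal F].$$
*Then, for every $c\in\mathbb R$,*
$$0\ \le\ \mathbb E\,\theta_c(A)-\mathbb E\,\theta_c(B)\ \le\ \mathbb E(A-c)^+-\mathbb E(A'-c)^+. \tag{7}$$

The right side telescopes over the stages, so the middle term tends to zero at each level. Integrating over the levels gives the main theorem.

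**Theorem 1 (TSBM convergence).** *Under Assumptions 1 and 2, the exact TSBM iterates satisfy*
$$\mathrm{KL}(P^{u^*}\Vert P^{u^{(k)}})\longrightarrow0,\qquad P^{u^*}=\operatorname{SB}_R(p_0,p_1^r).$$
*Moreover, $\mathbb E\int_0^1\|u_t^{(k)}(X_t)-u_t^*(X_t)\|^2\,\mathrm dt\to0$.*

This contains Theorem 1 of Kholkin et al. (2026). The same telescoping sum also gives a rate, which is not needed for the theorem.

**Proposition 3 (Rate).** *Under Assumptions 1 and 2,*
$$\sum_{k\ge1}\mathrm{KL}(P^r\Vert P^{u^{(k)}})\le\mathbb E\Big[A_0^++B_0^-+\tfrac12(A_0^+)^2+\tfrac12(B_0^-)^2\Big]. \tag{8}$$
*If (5) also holds, the right side is finite and $\mathrm{KL}(P^r\Vert P^{u^{(k)}})=o(1/k)$.*

The proofs are in Appendices A.2–A.4.

## 5 Related Work

**Matching algorithms for bridges.** Adjoint Matching is due to Domingo-Enrich et al. (2025). Liu et al. (2025) alternated it with a corrector regression and recognized the result as iterative proportional fitting. The tilted algorithm and its convergence theorem are due to Kholkin et al. (2026). Our contribution is the analysis that follows Proposition 1.

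**Convergence of Sinkhorn's algorithm.** The marginals converge at rate $O(1/k)$ in great generality (Léger, 2021). For the joint law, Rüschendorf (1995) imposes boundedness conditions, while Nutz (2022, §6) and Nutz and Wiesel (2023) require exponential integrability of the cost. Ghosal and Nutz (2025) obtain the rate $O(1/k)$ in relative entropy. They prove exponential moment bounds that hold uniformly over the iterates and combine them with the inequality of Bolley and Villani (2005). The original TSBM proof follows this route.

The closest result to ours is that of Brannan and Gerolin (2027, Theorem 1.4). They prove convergence in relative entropy for integrable costs with an integrable separable lower bound, so they already dispense with exponential moments. Under (5), their theorem gives another route from Proposition 1 to Theorem 1. Its proof uses weak $L^1$ compactness of the couplings, an identification of the limit, and uniform integrability estimates obtained from comparison sequences. Inequality (7) replaces all three steps. It also needs no lower bound on the cost, and it is quantitative.

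**Truncation and order preservation.** Testing a monotone evolution against the functions $(s-c)^+$ is a classical device (Kruzhkov, 1970; Crandall and Tartar, 1980). The Crandall–Tartar argument suggested to us that $\mathbb E(A_k-c)^+$ should decrease. Brannan and Gerolin also use the order preservation of the Sinkhorn map. We have not seen elsewhere the lower bound on the decrement in (7), which turns this monotonicity into convergence.

## 6 Discussion

**Potential impact.** The convergence argument uses only (6) and the integrability of $A_0$ and $B_0$. It therefore applies to any algorithm whose exact stages have this form, on any state space.

**Limitations and future work.** Like the original theorem, ours concerns exact updates and relies on Fact 2 to describe them. We do not reprove that fact. Domingo-Enrich and Han (2026) discuss the regularity and uniqueness conditions behind it. A version of (7) that tolerates regression errors would be a natural next step.

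## A Proofs

### A.1 Proof of Proposition 1

*The potentials are finite.* Assumption 1 and $q>0$ imply that $p_1^r>0$ a.e. Suppose that $R[\varphi_1^{(k)}]$ is defined, as it is for $k=0$. Then $\varphi_1^{(k)}\widehat\varphi_1^{(k)}$ is a probability density, so $\widehat\varphi_1^{(k)}$ and $\varphi_1^{(k+1)}$ are positive and finite a.e. Tonelli's theorem gives
$$\int\widehat\varphi_0^{(k)}\varphi_0^{(k+1)}=\int\widehat\varphi_1^{(k)}\varphi_1^{(k+1)}=1.$$
Hence $\varphi_0^{(k+1)}$ is finite $p_0$-a.e., and $R[\varphi_1^{(k+1)}]$ is defined. Thus all $A_k$ and $B_k$ are a.s. finite. Fact 1 and $p_1^r\le Mp_1$ give $A_0,B_0\in L^1(P^r)$. By Assumption 2, each $\widehat\varphi_1^{(k)}$ is $C^1$ and may be differentiated under the integral sign.

*The updates follow (4).* We show by induction that
$$P^{u^{(k)}}=R[\varphi_1^{(k)}],\qquad h^{(k)}=\nabla\log\widehat\varphi_1^{(k)}.$$
For $k=0$ this is the initialization. If it holds at stage $k$, the Controller Update has $\tilde a_1=\nabla g(X_1)$ with $g=\log\widehat\varphi_1^{(k)}-\log\widehat\varphi_1^{\rm old}-r$. Since $\varphi_1^{\rm old}\widehat\varphi_1^{\rm old}=p_1$,
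$$e^{-g}=Z\,\frac{\varphi_1^{(k+1)}}{\varphi_1^{\rm old}},\qquad \mathbb E_P[e^{-g(X_1)}\mid X_0]=Z\,\frac{\varphi_0^{(k+1)}(X_0)}{\varphi_0^{\rm old}(X_0)}<\infty.$$
Fact 2 now gives $P^{u^{(k+1)}}=R[\varphi_1^{(k+1)}]$. The Corrector Update is a least-squares problem, so its solution is a conditional expectation given $X_1$. By (2),
$$h^{(k+1)}(y)=\frac{\int\nabla_yq(x,y)\,\widehat\varphi_0^{(k+1)}(x)\,\mathrm dx}{\widehat\varphi_1^{(k+1)}(y)}=\nabla\log\widehat\varphi_1^{(k+1)}(y).$$
This completes the induction. Dividing by the density of $P^r=R[\varphi_1^r]$ gives $\mathrm dP^{u^{(k)}}/\mathrm dP^r=e^{B_k-A_k}$.

*The conditional expectations.* Apply (2) to $P^r$, and note that $e^{-A_k}=(\widehat\varphi_0^{(k)}/\widehat\varphi_0^r)(X_0)$ and $\varphi_1^r\widehat\varphi_1^r=p_1^r$. This gives
$$\mathbb E[e^{B_k}\mid X_0]=\frac{\varphi_0^{(k)}(X_0)}{\varphi_0^r(X_0)},\qquad \mathbb E[e^{-A_k}\mid X_1]=\frac{\widehat\varphi_1^{(k)}(X_1)}{\widehat\varphi_1^r(X_1)}=\frac{\varphi_1^r(X_1)}{\varphi_1^{(k+1)}(X_1)},$$
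which is (6). ∎

### A.2 Proof of Proposition 2

Jensen's inequality for $t\mapsto(1-e^ct)^+$ gives $\theta_c(B)\le\mathbb E[\theta_c(A)\mid\mathcal G]$. This proves the first inequality in (7).

Jensen's inequality for $t\mapsto(t-e^c)^+$ gives $(e^{A'}-e^c)^+\le\mathbb E[e^B\theta_c(B)\mid\mathcal F]$. Multiply by $e^{-A}$ and take expectations. Since $\mathbb E[e^{B-A}\mid\mathcal G]=1$,
$$\mathbb E\big[e^{-A}(e^{A'}-e^c)^+\big]\le\mathbb E\big[e^{B-A}\theta_c(B)\big]=\mathbb E\,\theta_c(B). \tag{9}$$

For $s$ between $A$ and $A'$, the number $e^{s-A}-1$ has the sign of $A'-A$. Hence, whichever of $A$ and $A'$ is larger,
$$(A'-c)^+-(A-c)^+=\int_A^{A'}\mathbf 1_{\{s>c\}}\,\mathrm ds\le\int_A^{A'}\mathbf 1_{\{s>c\}}\,e^{s-A}\,\mathrm ds=e^{-A}(e^{A'}-e^c)^+-\theta_c(A).$$
Taking expectations and using (9) proves the second inequality in (7). ∎

### A.3 Proof of Theorem 1

*Positive parts.* Put $\delta_k(c)=\mathbb E\,\theta_c(A_k)-\mathbb E\,\theta_c(B_{k+1})$. By (6), Proposition 2 applies successively to the triples $(A_k,B_{k+1},A_{k+1})$, with $\mathcal F=\sigma(X_0)$ and $\mathcal G=\sigma(X_1)$. It shows that $\mathbb E(A_k-c)^+$ is finite and nonincreasing in $k$, and that
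$$\delta_k(c)\ge0,\qquad\sum_{k\ge0}\delta_k(c)\le\mathbb E(A_0-c)^+. \tag{10}$$

Direct integration gives $s^+=\theta_0(s)+\int_0^\infty\theta_c(s)\,\mathrm dc$ for all $s\in\mathbb R$. By Tonelli's theorem, $\mathbb EB_{k+1}^+\le\mathbb EA_k^+<\infty$ and
$$\Delta_k:=\mathbb EA_k^+-\mathbb EB_{k+1}^+=\delta_k(0)+\int_0^\infty\delta_k(c)\,\mathrm dc. \tag{11}$$

Fix $L>0$. Since $\delta_k(c)\le P^r(A_k>c)$, the integral over $c>L$ is at most $\mathbb E(A_k-L)^+\le\mathbb E(A_0-L)^+$. Therefore
$$0\le\Delta_k\le\Big(\delta_k(0)+\int_0^L\delta_k(c)\,\mathrm dc\Big)+\mathbb E(A_0-L)^+.$$
By (10), the terms in parentheses have sum over $k$ at most $(1+L)\,\mathbb EA_0^+$, so they tend to zero. Letting $k\to\infty$ and then $L\to\infty$ gives $\Delta_k\to0$.

*Negative parts.* By (6), Proposition 2 also applies to the triples $(-B_k,-A_k,-B_{k+1})$, with the two $\sigma$-fields exchanged. The same argument shows that $B_k^-$ and $A_k^-$ are integrable and that
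$$\widetilde\Delta_k:=\mathbb EB_k^--\mathbb EA_k^-\longrightarrow0.$$

*Conclusion.* All $A_k$ and $B_k$ are thus integrable. Since $\mathbb EA_k^+\le\mathbb EA_{k-1}^+$ for $k\ge1$,
$$\mathrm{KL}(P^r\Vert P^{u^{(k)}})=\mathbb E[A_k^+-B_k^+]+\mathbb E[B_k^--A_k^-]\le\Delta_{k-1}+\widetilde\Delta_k\longrightarrow0. \tag{12}$$

It remains to identify $P^{u^*}$. Since $\mathrm dP^r/\mathrm dP=e^{A_0-B_0}$, every path law $Q$ with endpoint marginals $p_0$ and $p_1^r$ satisfies
$$\mathrm{KL}(Q\Vert P)=\mathrm{KL}(Q\Vert P^r)+\mathbb E[A_0-B_0].$$
Hence $P^{u^*}=\operatorname{SB}_P(p_0,p_1^r)=P^r$. Finally, Girsanov's theorem gives
$$\mathbb E\int_0^1\|u_t^{(k)}(X_t)-u_t^*(X_t)\|^2\,\mathrm dt=2\,\mathrm{KL}(P^r\Vert P^{u^{(k)}})\longrightarrow0.\qquad∎$$

### A.4 Proof of Proposition 3

*The sum.* By (10) and (11),
$$\sum_{k\ge0}\Delta_k\le\mathbb EA_0^++\int_0^\infty\mathbb E(A_0-c)^+\,\mathrm dc=\mathbb E\Big[A_0^++\tfrac12(A_0^+)^2\Big].$$
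The same bound holds for $\sum_k\widetilde\Delta_k$, with $B_0^-$ in place of $A_0^+$. Summing (12) proves (8).

*Finiteness.* Assume (5). Then $p_0$, $p_1$ and $p_1^r$ have finite fourth moments, and $|\log q(x,y)|\le C_1(1+\|x\|^2+\|y\|^2)$ for some $C_1$. Let $S=R[\varphi_1]$ be either $P$ or $P^r$, and put $m(x)=\mathbb E_S[\|X_1\|^2\mid X_0=x]$. For $x,x'$ in the set of full $p_0$-measure where $\varphi_0$ and $m$ are finite, Jensen's inequality gives
$$\log\frac{\varphi_0(x')}{\varphi_0(x)}=\log\mathbb E_S\Big[\frac{q(x',X_1)}{q(x,X_1)}\Bigm|X_0=x\Big]\ge-2C_1\big(1+\|x\|^2+\|x'\|^2+m(x)\big).$$
Fix $x'$, and use this inequality also with $x$ and $x'$ exchanged. We obtain $|\log\varphi_0(x)|\le C_2(1+\|x\|^2+m(x))$, so $\log\varphi_0\in L^2(p_0)$. Conditioning on $X_1$ instead shows that $\log\widehat\varphi_1$ is square integrable under the terminal marginal of $S$.

In particular, $A_0\in L^2(P^r)$. Also
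$$-B_0=\big(\log w+\log\widehat\varphi_1^{\rm old}-\log\widehat\varphi_1^r\big)(X_1),$$
and $w\le M$, so $B_0^-\in L^2(P^r)$. The right side of (8) is therefore finite.

*The rate.* By (6), $\mathbb Ee^{A_{k+1}-A_k}=\mathbb Ee^{B_k-B_{k+1}}=1$. Jensen's inequality gives $\mathbb EA_{k+1}\le\mathbb EA_k$ and $\mathbb EB_{k+1}\ge\mathbb EB_k$. Thus $\mathrm{KL}(P^r\Vert P^{u^{(k)}})=\mathbb E[A_k-B_k]$ is nonincreasing. A nonnegative, nonincreasing and summable sequence is $o(1/k)$. ∎
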